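\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pad}{pad}

\title{How Fast Can Local Contractions Shrink a Tree of Small Diameter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many parallel algorithms for connected components repeatedly replace groups of nearby vertices by single nodes. Łącki, Mirrokni and Włodarczyk gave two such algorithms. One contracts connected groups, while the other may merge groups that are not connected. We show that this difference matters on graphs of small diameter.

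We consider all randomized algorithms in which, in each round, a node exchanges messages of unbounded size with its neighbors and selects at most one incident edge for contraction. We construct $n$-vertex trees of diameter $\Oh(\log n)$ on which every such algorithm needs $2^{\Omega(\sqrt{\log\log n})}$ rounds, even to gather a constant fraction of the vertices in one node. For this task the bound is tight on trees of polylogarithmic diameter: $2^{\Oh(\sqrt{\log\log n})}$ rounds suffice to gather all but an $o(1)$ fraction.

In contrast, if nodes within constant distance may be merged, then, again with unbounded messages, $\Oh((\log\log n)^2)$ rounds reduce any connected graph of polylogarithmic diameter to a single node.
\end{abstract}

\section{Introduction}

A standard way to compute connected components in parallel is to replace groups of nearby vertices by single nodes and to repeat on the smaller graph. Łącki, Mirrokni and Włodarczyk~\cite{LMW} studied two algorithms of this kind and ran them on graphs with trillions of edges. In TreeContraction, every vertex contracts the edge to its neighbor of lowest random priority. In LocalContraction, every vertex takes as its label the vertex of lowest priority within distance two, and vertices with equal labels are merged. They remark in passing that the first algorithm produces a minor of the input, while the second may merge a set that is not connected.

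Both algorithms finish in $\Oh(\log n)$ phases. As pointed out in~\cite{LMW}, this says little about graphs of diameter $\Oh(\log n)$, where plain label propagation is equally fast. Such graphs can now be handled in $\Oh(\log\log n)$ rounds of the Massively Parallel Computation (MPC) model~\cite{BDE}, by algorithms that insert new edges. This raises two questions:
\begin{itemize}
\item Can some local rule for choosing contractions, however elaborate, finish in $\mathrm{poly}(\log\log n)$ rounds on every graph of logarithmic diameter?
\item Does it matter whether the merged sets are connected?
\end{itemize}
In this paper we show that the answers are no and yes, respectively.

\subsection{Our contributions}

We study two classes of randomized algorithms, in both of which adjacent nodes exchange messages of unbounded size. In a \emph{contraction algorithm} every node selects at most one incident edge per round, and all selected edges are contracted. This class contains TreeContraction, Borůvka's algorithm, random mating, and every local rule that contracts connected clusters of bounded radius. In a \emph{merging algorithm}, such as LocalContraction, every node picks a label within constant distance, and nodes with equal labels are merged.

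Our main result is an unconditional lower bound. For infinitely many $n$ there is an $n$-vertex tree of diameter $\Oh(\log n)$ on which every contraction algorithm needs $2^{\Omega(\sqrt{\log\log n})}$ rounds, which exceeds every power of $\log\log n$. Until then, with probability $1-o(1)$, every node contains only $o(n)$ vertices (Theorem~\ref{thm:lower}).

The reason is that contractions can shorten only a few of the paths in a regular tree. In $T$ rounds, each factor of $\mathrm{poly}(T)$ gained in speed costs a constant factor in the exponential growth rate of the set of shortened paths. Our tree has $T$ nested layers whose degrees differ by one. The shortened paths are too few to stay inside an inner layer for long, so the algorithm uncovers the layers one at a time.

We then show that this is the right order of magnitude. We give a contraction algorithm that, on every tree of polylogarithmic diameter, gathers a $1-o(1)$ fraction of the vertices in one node within $2^{\Oh(\sqrt{\log\log n})}$ rounds, with probability $1-o(1)$ (Theorem~\ref{thm:forest}). Hence forming a giant node on such trees takes $2^{\Theta(\sqrt{\log\log n})}$ rounds in the worst case.

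Finally, the lower bound disappears when merged sets may be disconnected. Given a bound $D$ on the diameters of the components, a merging algorithm finishes on any graph in $\Oh((\log D+\log\log n)\log\log n)$ rounds with high probability (Theorem~\ref{thm:merge}).

These results have three limits. Our upper bound for contractions concerns forests and the formation of a giant node, and we do not prove a matching bound for complete termination or for general graphs. Both upper bounds use unbounded messages, so they are not MPC algorithms. LocalContraction itself is a merging algorithm, so the lower bound does not apply to it.

\subsection{Related work}

Andoni et al.~\cite{ASS} found connected components in $\Oh(\log D\log\log n)$ MPC rounds, and Behnezhad et al.~\cite{BDE} improved this to $\Oh(\log D+\log\log n)$. The latter bound also holds on a PRAM~\cite{LTZ} and for deterministic MPC algorithms~\cite{CC}. On forests $\Oh(\log D)$ MPC rounds suffice~\cite{BLM}. All these algorithms use graph exponentiation, that is, they connect vertices to neighbors of their neighbors. Our lower bound shows that contraction algorithms cannot reach these bounds, even on trees.

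The earlier lower bounds that we know concern long paths, particular algorithms, or rest on a conjecture. The $\Omega(\log n)$ bounds of~\cite{LMW} are for paths, where they equal $\Omega(\log D)$. Andoni et al.~\cite{ASS} gave an instance of logarithmic diameter on which Hash-to-Min needs $\Omega(\log n)$ rounds. Under the two-cycle conjecture, MPC algorithms need $\Omega(\log D)$ rounds when $D\ge\log^{1+\Omega(1)}n$~\cite{BDE}. We know of no earlier $\omega(\log\log n)$ bound for all contraction algorithms at polylogarithmic diameter. The Minor-Aggregation model (see~\cite{GZ}) allows any set of edges to be contracted at once, which makes connectivity trivial.

We use several known ideas. Our merging algorithm simulates the alternation of exponentiation and clustering from~\cite{ASS}; a similar scheme appears in~\cite{HM}. Our forest algorithm uses nested samples as in~\cite{TZ}, the second moment method for percolation on trees~\cite{Lyo}, a variant of the peeling of~\cite{BE}, and the standard devices of random radii and random mating. Hiding a graph behind layers of growing degree is in the spirit of~\cite{KMW}, and the reversal argument in Lemma~\ref{lem:regular} is a form of the mass transport principle~\cite{Hag}.

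\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:algos} introduces our two algorithms. We analyze the merging algorithm in Section~\ref{sec:merge} and the forest algorithm in Section~\ref{sec:forest}. Section~\ref{sec:lower} proves the lower bound and can be read directly after Section~\ref{sec:prelim}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary. Paths are simple, and the length of a path is its number of edges. An \emph{arc} is an edge with a direction. An algorithm maintains a partition of the vertices of the input graph $G$, initially into singletons. Following~\cite{LMW}, we call the classes \emph{nodes}. Two nodes are adjacent if an edge of $G$ joins them.

\subsection{Contraction and merging algorithms}

Every vertex receives an independent uniform \emph{seed} from $[0,1]$, which serves as its name and as its source of random bits. An algorithm that expects integer names can draw them from the seeds. All vertices know an upper bound $n$ on $|V(G)|$ and share a random string.

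The \emph{state} of a node is everything that it knows. A round begins with every node reading the states of its neighbors and the edges leading to them. When nodes are united, the new node inherits all their knowledge. There are no limits on memory or computation.

\begin{definition}
In a \emph{contraction algorithm}, each round ends with every node selecting at most one edge that leaves it, and all selected edges are contracted. In a \emph{merging algorithm of radius $r$}, each round ends with every node choosing as its label a known node at distance at most $r$, by default itself, and nodes with equal labels are merged.
\end{definition}

A phase of TreeContraction is one round of a contraction algorithm, however deep the contracted trees are. Connected clusters of radius $r$ can be contracted in $\Oh(r)$ rounds, by selecting the parent edges of spanning trees. A phase of LocalContraction takes two rounds of a merging algorithm of radius~2.

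\section{Our algorithms}\label{sec:algos}

The first algorithm needs the following known result on ruling sets.

\begin{lemma}[\cite{GV,SEW}; see {\cite[Section 1.3]{BBO}}]\label{lem:ruling}
In any graph with at most $n$ vertices, $\Oh(\log\log n)$ rounds of communication between neighbors suffice to find, with high probability, an independent set that is within distance $\Oh(\log\log n)$ of every vertex.
\end{lemma}

\paragraph{SpareMerging}
The idea is that merging a neighbor of $A$ into a node $C$ creates the edge $AC$. We describe the algorithm on one component with at least two vertices and diameter at most $D$. Each node is either \emph{active} or \emph{spare}, and every spare is adjacent to an active node that owns it. We maintain a \emph{virtual graph} $W$ on the active nodes, whose edges join nodes at distance at most~3.

A \emph{clustering step} applies Lemma~\ref{lem:ruling} to the square of $W$, and calls the chosen nodes \emph{rulers}. Every active node joins the ruler nearest in $W$, with ties broken by seeds. Each cluster is merged into its ruler one layer at a time. The ruler inherits the spares, and $W$ is replaced by its quotient.

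We start with $W=G$ and perform a clustering step in which every ruler leaves one neighbor unmerged. This neighbor becomes its spare, and we set $s=1$. Then we repeat the following phase.
\begin{enumerate}
\item Let $b=\lceil s/2\rceil$ and do the following $\lceil\log D\rceil$ times. Every active node $A$ of degree $g<b$ in $W$ picks $b-g$ nodes at distance two in $W$, or all of them if there are fewer. For each picked node $C$, one spare of $A$ is merged into $C$, and the edge $AC$ is added to $W$.
\item Perform a clustering step and replace $s$ by $(b+1)(s-b+1)$.
\end{enumerate}
Once $s>n$, all spares are merged into their owners.

\paragraph{ForestContraction}
The input is a forest. The algorithm runs in phases, each of which treats the current nodes as vertices. A phase maintains a subgraph $F$, initially the whole forest, and a bound $\Delta$ on its maximum degree, initially $n$. While $\Delta\ge2^{20}$ it performs two steps.
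\begin{enumerate}
\item \emph{Thinning.} A few random vertices and edges are \emph{discarded} from $F$, so that only about $\Delta^{\ell/5}$ paths of length $\ell$ start at any vertex. Discarding is bookkeeping and does not change the graph. This step contracts edges in order to see far, but only between vertices that it discards. It is described in Section~\ref{sec:forest}.
\item \emph{Claiming.} Let $U_0=V(F)$. Let $U_{i+1}$ consist of those $v\in U_i$ for which more than $\sqrt\Delta$ neighbors of $v$ have a neighbor in $U_i\setminus\{v\}$, all neighborhoods being taken in $F$. The \emph{rank} of $v$ is the largest $i$ with $v\in U_i$. Every non-isolated vertex \emph{claims} the edge to one neighbor of highest rank. Claimed edges are removed from $F$, and $\Delta$ is replaced by $\sqrt\Delta$.
\end{enumerate}
After that, every vertex claims all its edges that remain in $F$. Finally, every undiscarded vertex tosses a coin and draws uniformly one of the edges it has claimed, if any. It selects this edge for contraction if it has tails and the other end has heads. Every step runs for a fixed number of rounds, even if an earlier randomized step has failed.

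\section{Fast convergence with merging}\label{sec:merge}

\begin{theorem}\label{thm:merge}
SpareMerging is a merging algorithm of radius 7. Given an upper bound $D$ on the diameters of the components, it reduces each component to a single node in $\Oh((\log D+\log\log n)\log\log n)$ rounds with high probability.
\end{theorem}

\begin{proof}
After the first clustering step, every vertex lies in or next to the active node of its cluster, so the edges of $W$ span distance at most 3. Merging never increases distances, and new edges of $W$ join adjacent nodes. Hence a round of communication in $W$ takes $\Oh(1)$ rounds, and every label is chosen within distance $1+3+3$. The graph $W$ stays connected, with diameter at most $D$.

We show that, unless only one active node remains, each active node starts a phase with at least $s$ spares. It spends at most $b-1$ of them in step~1. After $i$ iterations of that step, a node of degree below $b$ is adjacent to all nodes that were within distance $2^i$ in $W$ at the start of the phase. Indeed, suppose that $A$ has degree below $b$ after iteration $i+1$. Then it picked all nodes at distance two, and its ball of radius two had at most $b$ nodes. So $A$ and all its neighbors had degree below $b$, and induction applies to them.

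After step~1 there are therefore two cases. If some node is adjacent to all others, then there is only one ruler. Otherwise all degrees are at least $b$. Rulers are at distance at least 3 from each other, so each is joined by all its neighbors and collects at least $(b+1)(s-b+1)$ spares.

This number equals $\lfloor s^2/4\rfloor+s+1$, so $s>n$ after $\Oh(\log\log n)$ phases. By then only one active node can remain. Each phase takes $\Oh(\log D+\log\log n)$ rounds.
\end{proof}

\section{Shrinking forests in $2^{\Oh(\sqrt{\log\log n})}$ rounds}\label{sec:forest}

We may assume that $n$ is large. Throughout this section $\Delta\ge2^{20}$ and
\[
K=\left\lceil\sqrt{\log\log n}\,\right\rceil,\qquad \delta=\frac{4^{-K}}{10},\qquad r=6^K,\qquad A_0=8^K,\qquad \lambda=9^K=2\mu+1 .
\]
Note that $r\le\log n\le2^{K^2}<\lambda^K$. We always have $\sigma\le1$ and $\tau=\sigma-\delta\ge\frac15$.

\begin{definition}
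A forest is \emph{$(\sigma,A)$-thin} if, for every $\ell\ge0$, at most $\Delta^{\sigma\ell+A}$ paths of length $\ell$ start at any vertex.
\end{definition}

Thinness is inherited by subgraphs. We will lower the exponent from $\sigma$ to $\tau$, and for this we must detect the places where the forest grows at rate at least $\tau$ over a long distance.

\begin{definition}
Let $e$ be an arc, $\ell\ge1$ and $B\ge0$. The pair $(e,\ell)$ is \emph{$B$-rich} if there is a family $\mathcal Q$ of at least $\Delta^{\tau\ell+B}$ paths of length $\ell$ beginning with $e$, such that for every $j$ each prefix of length $j$ is shared by at most $\Delta^{2-\tau j}|\mathcal Q|$ of them. It is \emph{$B$-poor} if fewer than $\Delta^{\tau\ell+B}/20$ paths of length $\ell$ begin with $e$.
\end{definition}

A rich pair has $\ell\le\log n$, because $|\mathcal Q|\le n$. The next procedure shortens a random sample of such long paths.

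\paragraph{Sampling trial}
Let $F$ be a $(\sigma,A_0)$-thin forest whose vertices are distinct nodes. Put
\[
\eps_k=\sigma4^{-k},\qquad p_k=\Delta^{-3\eps_k\lambda^k},\qquad d_k=\Delta^{1.2\eps_k\lambda^k}.
\]
We have $\sum_{a=1}^k3\eps_a=\sigma-\eps_k$, and $\eps_k\lambda^k\ge\lambda/20$ for $k\ge1$. Let $C_0=V(F)$. For $k=1,\dots,K$, form $C_k$ by keeping each vertex of $C_{k-1}$ independently with probability $p_k$.

A \emph{$0$-link} is an edge. A \emph{$k$-link} is a path with both ends in $C_k$ that is a concatenation of $\lambda$ many $(k-1)$-links, called its \emph{parts}. The ends of the parts are its \emph{joints}. We define \emph{clean} links recursively, and let $\Gamma_k$ be the graph on $C_k$ whose edges are the clean $k$-links. All $0$-links are clean. A $k$-link is clean if
\begin{itemize}
\item[(a)] its parts are clean,
\item[(b)] no vertex of $C_k$ other than its two ends is within distance $\mu$ of a joint in $\Gamma_{k-1}$, and
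\item[(c)] each of its ends is an end of at most $d_k$ many $k$-links satisfying (a).
\end{itemize}

The trial has $K$ steps. In step $k$ the vertices of $C_k$ find and record their clean $k$-links. Then every $x\in C_{k-1}$ within distance $\mu$ of $C_k$ in $\Gamma_{k-1}$ has its node contracted into the node of the nearest vertex of $C_k$, with ties broken by seeds.

After step $k$ the vertices of $C_k$ lie in distinct nodes, and every clean $k$-link lies in the union of the nodes of its two ends. This follows by induction, because every joint is within distance $\mu$ of an end and, by (b), of no other vertex of $C_k$. In particular, the edges of $\Gamma_k$ join adjacent nodes. So the next step takes $\Oh(\lambda)$ rounds, with each node selecting one edge towards the nearest sampled vertex. Only vertices within distance $\mu$ of $C_1$ in $F$ are ever contracted.

A path $v_0\dots v_\ell$ with $\ell\le\log n$ is \emph{marked} if $v_i\in C_k$ whenever $i$ is a positive multiple of $\lambda^k$. This happens with probability
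\[
\pi_\ell=\prod_{k=1}^Kp_k^{\lfloor\ell/\lambda^k\rfloor}.
\]
In a marked path, the subpaths between consecutive positive multiples of $\lambda^k$ are $k$-links. The path is \emph{fast} if it is marked and all these links, for all $k$, are clean. A fast path is a concatenation of $\Oh(K\lambda)$ clean links, so it meets $\Oh(K\lambda)$ nodes. Thus in $\Oh(K\lambda)$ further rounds every vertex learns all fast paths starting at it. The trial \emph{accepts} $(e,\ell)$ if at least $\frac12\pi_\ell\Delta^{\tau\ell+B}$ fast paths of length $\ell$ begin with $e$.

\begin{lemma}\label{lem:fast}
Let $\gamma=2^{-\lambda/10}$. A given vertex is within distance $\mu$ of $C_1$ with probability at most $\gamma$. A given path of length at most $\log n$, conditioned on being marked, fails to be fast with probability at most $(\lambda+3)\gamma\log n=o(1)$.
\end{lemma}

\begin{proof}
A ball of radius $\mu$ in $\Gamma_{k-1}$ has at most $\Delta^{2.4\eps_k\lambda^k}$ vertices. For $k=1$ this holds by thinness, as $(\mu+1)\Delta^{\sigma\mu+A_0}\le\Delta^{0.6\sigma\lambda}$. For $k\ge2$ it holds by (c), as $2d_{k-1}^{\mu}\le d_{k-1}^{\lambda/2}$. The size of the ball times $p_k$ is therefore at most $\Delta^{-0.6\eps_k\lambda^k}\le\gamma$. The case $k=1$ gives the first claim.

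Condition on the path $P=v_0\dots v_\ell$ being marked, and consider one of its at most $\log n$ links of level $k\ge1$. It suffices to bound the probability that this link violates (b) or (c).

For (b), reveal $C_1,\dots,C_{k-1}$, which determine $\Gamma_{k-1}$. Each vertex of $C_{k-1}$ now enters $C_k$ with probability $p_k$, except for the vertices $v_i$ that the conditioning forces into $C_k$. Apart from the ends of the link, these are at distance at least $\lambda^k>\mu\lambda^{k-1}$ from every joint in $F$, so they cannot violate (b). Hence (b) fails with probability at most $(\lambda+1)\gamma$.

For (c), fix an end of the link. Consider the paths of length $\lambda^k$ from it that follow $P$, in either direction, and then leave $P$ for exactly their last $j$ edges. There are at most $2\Delta^{\sigma j+A_0}$ of them. For every $a\le k$, the last $j$ positions include at least $j/\lambda^a$ multiples of $\lambda^a$, because the final position is one. The vertices at these positions are not on $P$. So such a path is a $k$-link with probability at most
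\[
\prod_{a=1}^kp_a^{j/\lambda^a}=\Delta^{-(\sigma-\eps_k)j}.
\]
The expected number of $k$-links at this end is thus at most $2(\lambda^k+1)\Delta^{\eps_k\lambda^k+A_0}\le\Delta^{1.1\eps_k\lambda^k}$. By Markov's inequality it exceeds $d_k$ with probability at most $\Delta^{-\lambda/200}\le\gamma$. Hence (c) fails with probability at most $2\gamma$.
\end{proof}

\begin{lemma}\label{lem:trial}
A trial accepts a given $B$-rich pair with probability at least $0.9$, and a given $B$-poor pair with probability at most $0.1$.
\end{lemma}

\begin{proof}
The second claim is Markov's inequality for the number of marked paths. For the first, let $\mathcal Q$ witness that $(e,\ell)$ is rich, and let $X$ count the marked paths in $\mathcal Q$. Two paths whose longest common prefix has length $j$ are both marked with probability $\pi_\ell^2/\pi_j$. We have $\pi_j=1$ for $j<\lambda$. Since $\eps_K\ge2\delta$, we also have $\pi_j\ge\Delta^{-(\sigma-\eps_K)j}\ge\Delta^{-(\tau-\delta)j}$. Therefore
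\[
\frac{\operatorname{Var}X}{\E{X}^2}\le\sum_{j=\lambda}^{\ell}\frac{\Delta^{2-\tau j}}{\pi_j}\le\Delta^{2-\delta\lambda}\log n=o(1),
\]
and $X\ge\frac34\pi_\ell|\mathcal Q|$ with probability $1-o(1)$. By Lemma~\ref{lem:fast} and Markov's inequality, with probability $1-o(1)$ at most $\frac14\pi_\ell|\mathcal Q|$ paths of $\mathcal Q$ are marked but not fast.
\end{proof}

Contractions cannot be undone, but a trial touches so few vertices that we can run many trials side by side.

\begin{lemma}\label{lem:test}
Let $F$ be $(\sigma,A_0)$-thin and $B\ge0$. In $2^{\Oh(K)}$ rounds we can discard some vertices, each with probability at most $1/r$, and let some arcs of the remaining forest $F'$ \emph{pass}, so that with probability at least $1-n^{-10}$ every arc $e$ of $F'$ satisfies:
\begin{enumerate}
\item if some pair $(e,\ell)$ is $B$-rich in $F'$, then $e$ passes;
\item if $e$ passes, then some pair $(e,\ell)$ with $\ell\le\log n$ is not $B$-poor in $F$.
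\end{enumerate}
Only discarded vertices take part in contractions.
\end{lemma}

\begin{proof}
Draw $q=\lceil20\log n\rceil$ independent samples $(C_k^s)_k$ of $V(F)$. Let $Y_s$ be the set of vertices within distance $\mu$ of $C_1^s$ in $F$. Run trial $s$ on the forest $F-(Y_1\cup\dots\cup Y_{s-1})$, using the restriction of sample $s$. The trials contract disjoint sets of vertices, so they can run simultaneously. Discard $Y_1\cup\dots\cup Y_q$. By Lemma~\ref{lem:fast}, a vertex is discarded with probability at most $q\gamma\le1/r$. An arc $e$ passes if some pair $(e,\ell)$ is accepted by more than half of the trials.

Say that trial $s$ \emph{errs} on a pair if the pair is rich in its forest and rejected, or poor in its forest and accepted. The earlier samples determine this forest and the outcomes of the earlier trials. Given these samples, trial $s$ errs with probability at most $0.1$ by Lemma~\ref{lem:trial}. So at least half of the trials err with probability at most $2^q10^{-q/2}\le n^{-13}$. A pair that is rich in $F'$ is rich in every trial, and a pair that is poor in $F$ is poor in every trial. A union bound over at most $2n\log n$ pairs finishes the proof.
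\end{proof}

We now separate the regions that pass the test from those that do not, and show that both become thinner.

\begin{lemma}\label{lem:cut}
Let $F$ have maximum degree at most $\Delta$ and be both $(\sigma,A_0)$-thin and $(\tau,A)$-thin, where $A\ge A_0$. In $2^{\Oh(K)}$ rounds we can make it $(\tau,\frac23A)$-thin with probability at least $1-n^{-10}$, discarding each vertex and each edge with probability at most $3/r$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:test} with $B=A/2$. Call a vertex of $F'$ \emph{heavy} if at least two arcs leaving it pass. Draw $\rho$ uniformly from $\{1,\dots,r\}$ using the shared string. Let $U$ be the set of vertices within distance $\rho$ of a heavy vertex in $F'$, and discard the edges leaving $U$. An edge leaves $U$ for at most one value of $\rho$, which gives the bound $3/r$. Assume from now on that both conclusions of Lemma~\ref{lem:test} hold.

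Suppose that $N$ paths of length $\ell$ in $F'[U]$ start at $v$. A ball of radius $r$ has at most $\Delta^{r+1}$ vertices, so at least $N\Delta^{-r-1}$ heavy vertices have distance between $\ell-r$ and $\ell+r$ from $v$. Each has a passing arc $e$ that points away from $v$, and a length $\ell'\le\log n$ for which $(e,\ell')$ is not poor in $F$. At least a $1/((2r+1)\log n)$ fraction of them have the same distance $\ell_1$ from $v$ and the same $\ell'$. Thus the number of paths of length $\ell_1+\ell'$ from $v$ in $F$ is at least
\[
\frac{N\Delta^{-r-1}}{(2r+1)\log n}\cdot\frac{\Delta^{\tau\ell'+A/2}}{20}\ \ge\ N\Delta^{\tau\ell'+A/2-2r}.
\]
By thinness this number is at most $\Delta^{\tau(\ell+r+\ell')+A}$. Hence $N\le\Delta^{\tau\ell+A/2+3r}\le\Delta^{\tau\ell+2A/3}$.

In $F'-U$, write the number of paths of length $\ell$ from $v$ as $N=\Delta^{\tau\ell+x}$, and choose $v$ and $\ell$ that maximize $x$. Suppose that $x>\frac23A$, so that $\ell\ge1$. By maximality, a prefix of length $j$ is shared by at most $\Delta^{\tau(\ell-j)+x}=N\Delta^{-\tau j}$ of these paths. In particular, no arc begins more than $N/2$ of them, so there are two arcs that each begin at least $N/(2\Delta)\ge N\Delta^{-2}$. Both form $(A/2)$-rich pairs with $\ell$, and so both pass. Then $v$ is heavy, which contradicts $v\notin U$.
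\end{proof}

\paragraph{Thinning step}
A forest of maximum degree at most $\Delta$ is $(1,A_0)$-thin, and every forest with at most $n$ vertices is $(\tau,\log n)$-thin. So $\Oh(K^2)$ applications of Lemma~\ref{lem:cut} turn a $(\sigma,A_0)$-thin forest into a $(\sigma-\delta,A_0)$-thin one. The thinning step does this $8\cdot4^K$ times. Unless some application fails, it ends with a $(\frac15,A_0)$-thin forest.

\begin{lemma}\label{lem:claim}
In a $(\frac15,A_0)$-thin forest the claiming step takes $\Oh(A_0)$ rounds and leaves maximum degree at most $\sqrt\Delta$.
\end{lemma}

\begin{proof}
By induction on $i$, a vertex of $U_i$ starts at least $(\sqrt\Delta-1)^i\ge\Delta^{0.45i}$ paths of length $2i$, even if one of its edges is forbidden. Thinness gives $0.45i\le0.4i+A_0$, so all ranks are at most $20A_0$. If $v$ has rank $i$, then all but at most $\sqrt\Delta$ of its neighbors have $v$ as their only neighbor of rank at least $i$. These neighbors claim their edges to $v$.
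\end{proof}

\begin{theorem}\label{thm:forest}
ForestContraction is a contraction algorithm with the following property. On every forest with at most $n$ vertices and for every $\eta\in(0,\frac12]$, each edge is contracted with probability at least $1-\eta$ within $2^{\Oh(\sqrt{\log\log n})}\log(1/\eta)$ rounds.

Consequently, on a tree of diameter $\log^{\Oh(1)}n$, after $2^{\Oh(\sqrt{\log\log n})}$ rounds one node contains at least a $1-1/\log n$ fraction of the vertices with probability at least $1-1/\log n$.
\end{theorem}

\begin{proof}
A phase has at most $K^2$ thinning steps. So it applies Lemma~\ref{lem:cut} $\Oh(K^44^K)$ times and takes $2^{\Oh(K)}$ rounds. Fix an edge. The probability that some application fails, or that the edge or one of its ends is discarded, is $\Oh(K^44^K/r)=o(1)$. Otherwise the edge is claimed, and by Lemma~\ref{lem:claim} no vertex claims more than $K^2+2^{20}$ edges. Each phase therefore contracts the edge with probability $\Omega(K^{-2})$, whatever happened before, and $\Oh(K^2\log(1/\eta))$ phases suffice.

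For a tree of diameter $D$ take $\eta=1/(D\log^2n)$. The expected fraction of vertices outside the node of a fixed vertex is at most $1/\log^2n$, and we apply Markov's inequality.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove the lower bound in a stronger model, in which contractions can be undone. In round $t$ of a \emph{pointer algorithm}, every vertex reads the states of its neighbors and selects at most one incident edge, regardless of its earlier selections. Let $E_t$ be the set of edges selected in this round. Every vertex then learns all that is known to the vertices of its component in $E_t$.

\begin{lemma}\label{lem:sim}
On a tree, every contraction algorithm can be simulated by a pointer algorithm so that the components of $E_{2t}$ are the nodes after $t$ rounds.
\end{lemma}

\begin{proof}
Suppose that this holds for $t$, and that every vertex knows the state of its node. In round $2t+1$ all vertices repeat their selections. Every vertex thereby learns the states of the nodes adjacent to its own, and hence the decision of its node. If the node selects an edge $xy$ with $y$ outside it, then in round $2t+2$ all its vertices select their edges towards $y$. The vertices of the other nodes repeat their selections.
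\end{proof}

Fix a pointer algorithm, a value of the shared string, and a large even number of rounds $T$. All bounds below are uniform in the first two. We will also run the algorithm on infinite, locally finite trees. A vertex that meets a situation not foreseen by the algorithm, such as an infinite component, enters a fixed error state in which it selects nothing. The run then commutes with isomorphisms that preserve seeds.

A path is \emph{solid} at time $t$ if it is contained in a single set $E_s$ with $s\le t$. A \emph{piece} is a solid path or a single edge. Let $\dist_t(u,v)$ be the least number of pieces into which the path from $u$ to $v$ can be cut. This is a metric, and it does not increase with $t$ or when we pass to a subpath. A path is \emph{short} at time $t$ if it can be cut into at most $15T$ pieces.

We first show that information crosses only a bounded number of pieces per round.

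\begin{lemma}\label{lem:local}
Let $S$ be a common subtree of trees $H$ and $H'$, with the same seeds in both. Let $\partial S$ be the set of vertices of $S$ that have a neighbor outside $S$ in either tree. Let $1\le t\le T$, and suppose that both ends of an edge of $S$ satisfy $\dist_{t-1}(\cdot,\partial S)\ge3T$ in the run on $H$. Then the edge belongs to the same sets among $E_1,\dots,E_t$ in both runs.
\end{lemma}

\begin{proof}
We prove two claims about $v\in S$ by induction on $s$, measuring distances in the run on $H$.
\begin{itemize}
\item[(i)] If $\dist_s(v,\partial S)>3s$, then $v$ has the same state after round $s$ in both runs.
\item[(ii)] If $\dist_s(v,\partial S)>3s+1$, then $v$ reads the same states and makes the same selection in round $s+1$.
\end{itemize}
Claim (i) is trivial for $s=0$. Claim (ii) follows from (i) applied to $v$ and its neighbors. Now let $\dist_{s+1}(v,\partial S)>3s+3$. Every vertex $u$ in or next to the component of $v$ in $E_{s+1}$ has $\dist_{s+1}(u,v)\le2$. So $u\in S$ and $\dist_s(u,\partial S)>3s+1$. By (ii), the component and its knowledge are the same in both runs, which gives (i) for $s+1$. The lemma follows from (ii) for $s=0,\dots,t-1$.
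\end{proof}

It follows that disjoint parts of a tree behave almost independently.

\begin{lemma}\label{lem:indep}
Let $J$ be a finite subtree of a tree $H$. Let $P_1,\dots,P_k$ be edge-disjoint paths in $J$ of length at least 2, whose inner vertices have degree 2 in $J$. Then at any time $t\le T$
\[
\mathbb P[\text{all $P_i$ are solid}]\le\prod_{i=1}^k\mathbb P[\text{$P_i$ is short}].
\]
\end{lemma}

\begin{proof}
We may assume $t\ge1$. Let $P_i=v_0\dots v_\ell$, and let $S_i$ be the component of $H-\{v_0,v_\ell\}$ containing $v_1$. It consists of the vertices whose nearest vertex in $J$ is an inner vertex of $P_i$. So the trees $S_i$ are disjoint.

Let $N$ and $N'$ be the values of $\dist_t(v_1,v_{\ell-1})$ in the run on $H$ and in the run on $S_i$ alone. We claim that $|N-N'|\le6T$. If $N>6T$, remove from $v_1\dots v_{\ell-1}$ the shortest prefix and the shortest suffix that need $3T$ pieces in the first run. The middle part needs at least $N-6T$ pieces. Since $\partial S_i=\{v_1,v_{\ell-1}\}$, Lemma~\ref{lem:local} applies to all its edges, and so $N'\ge N-6T$. The other direction is symmetric.

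Let $O_i$ be the event that $N'\le6T+1$. It depends only on the seeds in $S_i$, so these events are independent. If $P_i$ is solid, then $N\le1$ and $O_i$ holds. If $O_i$ holds, then $P_i$ can be cut into at most $12T+3$ pieces and is short.
\end{proof}

For $d\ge2$ let $R_d$ be the infinite $(d+1)$-regular tree. A \emph{$d$-symmetric tree} is obtained by attaching a copy of the same finite rooted tree to every vertex of $R_d$, which we call its \emph{core}. Any directed path of the core can be mapped to any other of the same length by an automorphism. The next lemma is the heart of the proof. It says that of about $d^L$ paths of length $L$ from a vertex, at most about $d^{L/T^2}$ are short on average.

\begin{lemma}\label{lem:regular}
There is an integer $L$, depending only on $T$, with $T^4\le L\le2^{\Oh(\log^2T)}$ and the following property. For every $d\ge2$ and $t\le T$, a core path of length $L$ in any $d$-symmetric tree is short at time $t$ with probability at most $d^{-(1-T^{-2})L}$.
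\end{lemma}

\begin{proof}
It suffices to consider $t=T$. All paths in this proof lie in the core. Suppose that paths of some length $L\ge T^4$ are short with probability at most $d^{-(1-\eps)L}$, where $T^{-2}\le\eps\le1$. We show that paths of length $M=T^4L$ are short with probability at most $d^{-(1-3\eps/4)M}$. The assumption is trivial for $L=T^4$ and $\eps=1$, so $\Oh(\log T)$ iterations prove the lemma.

\emph{Step 1: no vertex starts many solid paths.}
Fix a vertex $w$ and $1\le\ell\le M$, and let $Z$ count the solid paths of length $\ell$ from $w$. To bound $\E{Z^M}$, consider a sequence $Q_1,\dots,Q_M$ of paths of length $\ell$ from $w$. Let $m_i$ be the number of edges of $Q_i$ that lie in no earlier path. Given $m_i$ and the earlier paths, there are at most $2Md^{m_i}$ choices for $Q_i$.

The union $J$ of the paths has $m=\sum_im_i$ edges. Cutting it at $w$ and at its branching vertices gives at most $2M$ segments, each contained in some $Q_i$. These segments contain at least $m/L-2M$ edge-disjoint paths of length $L$. By Lemma~\ref{lem:indep}, all $Q_i$ are solid with probability at most $d^{2ML-(1-\eps)m}$. Using $M\le L^2$, we get
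\[
\E{Z^M}\le\Big(2Md^{2L}\sum_{j=0}^{\ell}d^{\eps j}\Big)^M\le\big(d^{3L-4+\eps\ell}\big)^M.
\]
So $Z>d^{3L+\eps\ell}$ with probability at most $d^{-4M}$. Fix a core vertex $o$. At most $3d^M$ core vertices are within distance $M$ of it. Hence, with probability at least $1-d^{-M}$,
\begin{equation}\label{eq:uniform}
\text{each of them starts at most $d^{3L+\eps\ell}$ solid paths of length $\ell$, for every $\ell\le M$.}
\end{equation}

\emph{Step 2: half of a short path is determined.}
A directed path is an \emph{ascent} of round $s$ if each of its edges was selected in that round by its earlier end. It is a \emph{descent} if each was selected by its later end. Every path in $E_s$ is an ascent followed by a descent, either of which may be empty. Indeed, the first edge not selected by its earlier end was selected by its later end. That vertex did not select the next edge, and so on.

Call a directed path of length $M$ \emph{steep} if it can be cut into at most $15T$ pieces, each a single edge or an ascent followed by a descent of the same round, so that the descents have total length at most $M/2$. Reversing a path exchanges ascents and descents. So if a path is short, then it or its reverse is steep.

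We count the steep paths from $o$ when~\eqref{eq:uniform} holds. The number of pieces, their kinds and rounds, and the lengths of their ascents and descents can be chosen in at most
\[
15T\big((T+1)(M+1)^2\big)^{15T}\le d^{15TL}
\]
ways. Given these, we build the path from $o$ onwards. A single edge has at most $d+1\le d^{3L}$ choices. An ascent is determined by its first vertex, its round and its length. A descent of length $\ell$ has at most $d^{3L+\eps\ell}$ choices by~\eqref{eq:uniform}. So there are at most $d^{60TL+\eps M/2}$ steep paths.

At least $d^M$ paths of length $M$ start at $o$, and all directed paths of this length are equally likely to be steep. A given path is therefore short with probability at most
\[
2\big(d^{60TL+\eps M/2-M}+d^{-M}\big)\le d^{2+60TL+\eps M/2-M}.
\]
Since $\eps M/4\ge T^2L/4\ge2+60TL$, this is at most $d^{-(1-3\eps/4)M}$.
\end{proof}

\paragraph{The hard tree}
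Take $L$ from Lemma~\ref{lem:regular} and put $h=T^4L$. For a tree of maximum degree at most $d$, the operation $\pad_d$ gives every vertex $v$ exactly $d+1-\deg(v)$ new neighbors, each the root of a new complete $d$-ary tree of depth $h$. Afterwards all vertices within distance $h$ of the old tree have degree $d+1$, and the others are leaves. Let $R_1$ be a path of length $h$. For $1\le d\le T+1$ define
\[
H_d=\pad_{T+1}(\cdots\pad_{d+2}(\pad_{d+1}(R_d))\cdots),
\]
so that $H_{T+1}=R_{T+1}$. What a sequence of paddings attaches to a vertex depends only on its degree. Hence $H_d$ is $d$-symmetric for $d\ge2$. The finite tree $H_1$ is our hard instance.

The next lemma says that for a limited time the core of $H_d$ obeys the bound of Lemma~\ref{lem:regular} with $d+1$ in place of $d$.

\begin{lemma}\label{lem:hybrid}
Let $0\le t\le T$ and $d=T+1-t$. In the run on $H_d$, a path of length $L$ in $R_d$ is short at time $t$ with probability at most $2(d+1)^{-(1-T^{-2})L}$.
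\end{lemma}

\begin{proof}
For $t=0$ no such path is short, as $L>15T$. Assume the claim for some $t<T$, so that $d\ge2$. Let $P$ be a path of length $L$ in $R_{d-1}$. In $\pad_d(R_{d-1})$ all vertices within distance $h$ of $P$ have degree $d+1$. We may therefore identify $P$ and this neighborhood with a path in $R_d$ and its neighborhood. Together with the trees attached by the later paddings, they form a common subtree $S$ of $H_{d-1}$ and $H_d$. Its boundary $\partial S$ consists of the vertices of $R_d$ at distance exactly $h$ from $P$. We use the same seeds on $S$ in both runs.

Consider the run on $H_d$ at time $t$. If $\dist_t(v,\partial S)<3T$ for some $v\in P$, then some core path of length $h$ starting on $P$ can be cut into fewer than $3T$ pieces. There are at most $2(L+1)d^h$ candidates. Divide one of them into $T^4$ blocks of length $L$. If it has fewer than $3T$ pieces, then at least $T^4-3T$ blocks are solid. By Lemma~\ref{lem:indep} and the induction hypothesis, this has probability at most
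\[
2^{T^4}\Big(2(d+1)^{-(1-T^{-2})L}\Big)^{T^4-3T}\le4^{T^4}(d+1)^{-(1-2T^{-2})h}.
\]
Since $d\le T+1$ and $T$ is large,
\[
d\,(d+1)^{-(1-2T^{-2})}\le\exp\Big(-\frac1{T+2}+\frac{2\ln(T+2)}{T^2}\Big)\le e^{-1/(2T)}.
\]
So the probability that $\dist_t(v,\partial S)<3T$ for some $v\in P$ is at most
\[
2(L+1)\,4^{T^4}e^{-T^3L/2}\le(T+1)^{-L}\le d^{-L}.
\]

Outside this event, Lemma~\ref{lem:local} shows that $P$ is short at time $t+1$ in $H_{d-1}$ if and only if it is short at that time in $H_d$. By Lemma~\ref{lem:regular} the latter has probability at most $d^{-(1-T^{-2})L}$. The sum of the two probabilities is at most $2d^{-(1-T^{-2})L}$, which is the claim for $t+1$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for infinitely many $n$ there is an $n$-vertex tree of diameter at most $3\log n$ with the following property. After at most $2^{c\sqrt{\log\log n}}$ rounds of any contraction algorithm, with probability $1-o(1)$ every node contains $o(n)$ vertices.

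In particular, TreeContraction requires $2^{\Omega(\sqrt{\log\log n})}$ phases on these trees.
\end{theorem}

\begin{proof}
Take the tree $H_1$ and let $n=|V(H_1)|$. Each of the $T$ paddings multiplies the number of vertices by at least $2^h$ and by at most $(T+2)^{h+2}$. Hence $Th\le\log n\le2^{\Oh(\log^2T)}$, and so $T/2\ge2^{c\sqrt{\log\log n}}$ for a suitable constant $c$. The diameter is at most $h+2T(h+1)\le3\log n$.

Simulate $T/2$ rounds of the contraction algorithm using Lemma~\ref{lem:sim}, and apply Lemma~\ref{lem:hybrid} with $t=T$ and $d=1$. For every value of the shared string, with probability at least $1-2h\cdot2^{-L/2}=1-o(1)$ no subpath of $R_1$ of length $L$ is short. Then no such subpath lies inside a node.

Since nodes are connected, each is contained in the trees hanging from at most $L$ vertices of $R_1$. The trees hanging from the $h-1$ inner vertices are isomorphic, and those at the two ends are at most twice as large. So every node has at most $2Ln/(h-1)=o(n)$ vertices.
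\end{proof}

\end{document}
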